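# Nearest Neighbors Choose the Sphere: Optimal Representation Geometry and Its Sharp Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which distribution should a self-supervised encoder be asked to produce? SPHERE-JEPA showed that $k$-nearest neighbors ($k$-NN) favors the uniform density on any given compact manifold. Its criterion, however, gives the same optimal value to all manifolds of equal dimension and volume. We let the manifold and the density vary together. Among all smooth laws of given entropy and intrinsic dimension $m\ge3$, in any ambient dimension, the uniform law on a round sphere uniquely minimizes the asymptotic worst-case bias of $k$-NN. This holds for linear tasks and for the tasks of every smooth radial kernel. On linear tasks, every Euclidean density, including the Gaussian, has more than four times the optimal squared bias. We also prove that the excess bias controls the squared transport distance to a uniform sphere. The exponent is optimal and the constant depends only on $m$. The main step is a stability theorem for the sharp $L^2$ Michael–Simon inequality of Case and Mengesha, in which both the function and the submanifold are unknown.

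## 1 Introduction

Joint-embedding predictive architectures (JEPAs) can avoid collapse by matching their embeddings to a prescribed distribution. LeJEPA [1] prescribes an isotropic Gaussian. SPHERE-JEPA [2] prescribes the uniform law on a sphere, on the grounds that a nonuniform density pushes $k$-NN neighborhoods off center.

The $k$-NN theorem of Nicollier et al. [2] selects a density once the manifold is given. It cannot select the manifold, because its optimal value depends only on dimension and volume. The sphere is obtained there from a separate kernel ridge criterion. This leaves two questions. Does $k$-NN itself prefer a sphere to a torus, a flat space, or any other shape? If so, must a nearly optimal representation be nearly spherical and uniform?

We answer both questions positively. To compare different manifolds, we use one class of tasks on the ambient space and hold the entropy fixed. A neighborhood is then displaced tangentially by the density gradient and normally by the mean curvature. The two effects combine into a bias constant $\mathcal B(\mu)$, which equals $1$ on the uniform sphere. We prove that for every law $\mu$ there is a round sphere $S$ with

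$$
\mathcal B(\mu)\ \ge\ 1+c_m\,\overline W\big(\mu,\mathrm{Unif}(S)\big)^2 ,
$$

where $\overline W$ is a transport distance. No bound on curvature, diameter, topology or codimension is assumed.

The bound $\mathcal B\ge1$ follows, after a change of unknown, from a recent inequality of Case and Mengesha [6]. Most of our work goes into the remainder term, which requires strengthening their theorem.

**Contributions.** *(i)* We determine the optimal law for $k$-NN over all manifolds and densities of a given dimension and entropy. *(ii)* We prove that this optimum is stable, with the optimal exponent. *(iii)* We deduce a factor-four penalty for Euclidean densities, and show that a small SPHERE-JEPA regularization loss is necessary for near-optimality. *(iv)* We prove sharp stability for the $L^2$ Michael–Simon inequality in every codimension.

**Organization.** Section 2 gives the setting and Section 3 reviews earlier work. Section 4 states the statistical results, and Section 5 the geometric theorem behind them. Section 6 discusses their scope. All proofs are in Appendices A–C.

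## 2 Notation and Setup

Fix $m\ge3$ and $d\ge m+1$. Constants $c,C>0$, and those implied by $\lesssim$, depend only on $m$ unless stated otherwise. Let $\omega$ be the volume of the unit sphere $\mathbb S^m$.

All submanifolds $M$ are smooth, $m$-dimensional and without boundary. We use the measure $dv=d\mathrm{vol}/\omega$. We write $P=P_x$ for the projection onto $T_xM$, $\nabla$ for the tangential gradient and $\bar\nabla$ for the ambient gradient. The mean curvature vector is $H=\Delta_Mx$, so $|H|=m$ on a unit sphere.

**Representation laws.** A *representation law* is a probability measure $\mu=p\,dv$ on a properly embedded $M\subset\mathbb R^d$. We require a smooth positive density $p$, a finite second moment, and $\log p\in L^1(\mu)$. The manifold need not be compact or connected. Euclidean densities are included by taking $M$ to be an $m$-plane.

The law is *normalized* if $\mathbb E_\mu\log p=0$, that is, if it has the entropy of the uniform law on $\mathbb S^m$. Every representation law can be normalized by a dilation. Entropy is the quantity estimated by the KoLeo regularizer [18].

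**The probe.** Let $Z_1,\dots,Z_n$ be i.i.d. from $\mu$, labeled by $F(Z_i)$ plus independent centered noise. The estimator $\widehat F_n(x)$ averages the labels of the $k$ samples nearest to $x$ in Euclidean distance, with ties broken at random. We assume only that $k=k(n)\ge1$ and $k/n\to0$. As in [1, 2], the criterion is the integrated squared bias

$$
\mathrm{ISB}_n(F,\mu)=\int\big|\mathbb E\widehat F_n(x)-F(x)\big|^2\,d\mu(x).
$$

**Distances.** $W_1$ is the 1-Wasserstein distance, and $\overline W$ is the transport distance for the cost $\min(1,|x-y|)$. The uniform law on a round $m$-sphere $S$ is denoted $\sigma_S$.

## 3 Related Work

### 3.1 Target Distributions for JEPAs

LeJEPA [1] optimizes over Euclidean densities, and the $k$-NN analysis of [2] over densities on a fixed manifold. The expression $|H|^2+4|\nabla\log p|^2$ appears in [2], in the uniqueness proof for $m=4$, where the bias is summed over the coordinate functions. That computation is our starting point.

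Later work develops other spherical regularizers [3] and regularizers that do not fix the manifold [5]. Nicollier et al. [4] show that, for recovering latent variables, the appropriate target depends on the latent geometry. We study downstream bias and assume no latent model.

### 3.2 Sobolev Inequalities on Submanifolds

Michael and Simon [7] proved a Sobolev inequality with a mean curvature term. Brendle [8] found its sharp $L^1$ form in codimension at most two. Case and Mengesha [6] proved the sharp $L^2$ form in every codimension. They combine conformal invariance with the argument of Frank and Lieb [9], which centers an optimizer and tests its second variation against the coordinate functions. We use their inequality as an input.

### 3.3 Stability

Bianchi and Egnell [10] proved stability for the Euclidean Sobolev inequality, and Dolbeault et al. [11] gave a constructive proof with optimal dependence on the dimension. There are also versions on a fixed compact manifold [12] and under Ricci lower bounds [13]. For surfaces, De Lellis and Müller [14] and Lamm and Schätzle [15] proved optimal rigidity estimates near the round sphere. To our knowledge, no stability estimate for the inequality of [6] was known.

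Testing a sharp Sobolev inequality with transplanted extremals is an idea of Bakry and Ledoux [16]. Our proof uses a random family of such functions and expands to fourth order.

## 4 Optimality Criteria across Representation Geometries

For a positive-definite kernel $K$ on $\mathbb R^d$ with reproducing kernel Hilbert space $\mathcal H_K$, consider the multi-output tasks

$$
\mathcal G_K=\big\{F:\mathbb R^d\to\mathbb R^L\ :\ L\ge1,\ \ \|a^\top F\|_{\mathcal H_K}\le|a|\ \text{ for all }a\in\mathbb R^L\big\}.
$$

This class does not depend on $\mu$. The worst-case bias is

$$
\mathcal R_n(\mu)=\sup_{F\in\mathcal G_K}\mathrm{ISB}_n(F,\mu).
$$

**Linear tasks.** For $K(x,y)=x^\top y$, the class consists of the linear maps of operator norm at most one. We set $w_K=1$.

**Radial kernel tasks.** Let $K(x,y)=\int e^{i\xi\cdot(x-y)}d\Lambda(\xi)$. Here $\Lambda$ is any finite rotation-invariant measure with finite fourth moment that is not concentrated at $0$. This includes the Gaussian kernel, which on the unit sphere is proportional to the exponential kernel of [2]. We set

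$$
\Lambda_2=\int\xi_1^2\,d\Lambda,\qquad
\Lambda_4=\int(\xi_1^2+\dots+\xi_m^2)^2\,d\Lambda,\qquad
w_K=\frac{m^2\Lambda_2}{m^2\Lambda_2+\Lambda_4}>0 .
$$

Both families lead to the same *bias constant*

$$
\mathcal B(\mu)=\frac1{m^2}\,\mathbb E_\mu\Big[p^{-4/m}\big(|H|^2+4|\nabla\log p|^2\big)\Big]\in[0,\infty].
\tag{1}
$$

**Proposition 4.1 (Worst-case $k$-NN bias).** *For each kernel above, every normalized representation law $\mu$ and every unit $m$-sphere $S$,*

$$
\liminf_{n\to\infty}\frac{\mathcal R_n(\mu)}{\mathcal R_n(\sigma_S)}\ \ge\ 1+w_K\big(\mathcal B(\mu)-1\big).
$$

**Theorem 4.2 (Optimal geometry and its stability).** *There is $c_m>0$, depending only on $m$, with the following property. For every $d\ge m+1$ and every normalized representation law $\mu$ in $\mathbb R^d$, there is a unit $m$-sphere $S\subset\mathbb R^d$ such that*

$$
\mathcal B(\mu)\ \ge\ 1+c_m\,\overline W(\mu,\sigma_S)^2 .
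\tag{2}
$$

*Consequently, for each kernel above,*

$$
\liminf_{n\to\infty}\frac{\mathcal R_n(\mu)}{\mathcal R_n(\sigma_S)}\ \ge\ 1+c_mw_K\,\overline W(\mu,\sigma_S)^2 ,
$$

*and the uniform sphere is the unique asymptotic minimizer up to rigid motions. The exponent $2$ in (2) cannot be lowered.*

When $d=m+1$, the same conclusion holds for the scalar tasks $x\mapsto w^\top x$, $|w|\le1$, of [1, 2]. Their worst-case bias is at least $1/d$ times that of the multi-output linear class, with equality on the uniform sphere.

**Corollary 4.3 (The cost of a flat embedding).** *If $\mu$ is normalized and $H\equiv0$, in particular if $\mu$ is a Euclidean density, then*

$$
\mathcal B(\mu)\ \ge\ \frac{4m(m-2)}{(m-4)^2}\ >\ 4 ,
$$

*where the bound is $+\infty$ for $m=4$. For the normalized isotropic Gaussian, $\mathcal B\to4$ as $m\to\infty$.*

Thus the Gaussian of LeJEPA has asymptotically the best bias constant among flat laws, and the sphere improves on it by a factor of four.

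The regularizer SUSReg of [2] averages an Epps–Pulley discrepancy over random directions. The excess bias bounds its population version in every direction.

**Corollary 4.4 (Small SUSReg loss is necessary).** *Let $d=m+1$, let $\mu$ be normalized, and let $Y$ be uniform on $\mathbb S^{d-1}$. After a translation of $\mu$, the vector $\tilde Z=Z/|Z|$ with $Z\sim\mu$ satisfies*

$$
\int_{\mathbb R}\big|\mathbb Ee^{it\,a^\top\tilde Z}-\mathbb Ee^{it\,a^\top Y}\big|^2\,w(t)\,dt\ \le\ C\big(\mathcal B(\mu)-1\big)
$$

*for every unit vector $a$. Here $w$ is a Gaussian weight, and $C$ depends only on $m$ and $w$.*

**Why the entropy is fixed.** A second-moment constraint does not prevent collapse for $k$-NN. Two spheres of radius $r$ centered at $\pm\sqrt{1-r^2}\,e_1$ carry a uniform law with second moment one, while its constant (1) is of order $r^2$. Fixing the entropy fixes the typical distance between neighbors.

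## 5 Sharp Stability for the Michael–Simon Inequality

Set

$$
q=\frac{2m}{m-2},\qquad \alpha=\frac4{m(m-2)},\qquad
\mathcal E(u)=\int_M\Big(\alpha|\nabla u|^2+\frac{|H|^2}{m^2}u^2\Big)dv .
$$

Let $\mathcal S(M)$ be the space of locally Lipschitz functions that are limits of compactly supported Lipschitz functions, both in $L^q(v)$ and in the seminorm $\mathcal E^{1/2}$.

**Theorem 5.1 (Case and Mengesha [6]).** *For every submanifold $M$ of a Euclidean space, of dimension $m\ge3$, and every $u\in C_c^\infty(M)$,*

$$
\mathcal E(u)\ \ge\ \|u\|_{L^q(v)}^2 .
\tag{3}
$$

By approximation, (3) holds on $\mathcal S(M)$. Both sides are Möbius invariant. We may therefore place $M$ in a unit sphere $\mathbb S^N\subset\mathbb R^{N+1}$ and center the measure $|u|^q\,dv$, as recalled in Appendix B.1. In this position $H=-mx+h$ with $h\perp x$, and

$$
\mathcal E(u)=\int u^2\,dv+D(u),\qquad
D(u)=\int\Big(\alpha|\nabla u|^2+\frac{|h|^2}{m^2}u^2\Big)dv .
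$$

**Theorem 5.2 (Joint stability of the function and the submanifold).** *Let $M\subset\mathbb S^N$, and let $u\in\mathcal S(M)$ be such that $\nu=|u|^qdv$ is a probability measure with mean zero. Write $\mathcal E(u)=1+\delta$. Then there is an $(m+1)$-dimensional subspace $V\subset\mathbb R^{N+1}$ such that*

$$
D(u)+\int\big(|Qx|^2+\operatorname{tr}(QP_x)\big)u^2\,dv+W_1(\nu,\sigma_V)^2\ \le\ C_m\,\delta .
$$

*Here $Q$ is the projection onto $V^\perp$, $\sigma_V$ is the uniform law on the unit sphere of $V$, and $C_m$ depends only on $m$.*

The first term controls the gradient of $u$ and the mean curvature of $M$ in $\mathbb S^N$. The second controls the distance from the points and tangent planes of $M$ to $V$. For $M=\mathbb S^m$, the bound $D(u)\le C_m\delta$ recovers the Bianchi–Egnell inequality [10].

**Idea of the proof.** We apply (3) to $u(x)(1-s\,g\cdot x)^{-(m-2)/2}$, suitably truncated, and average over a random vector $g$. The term of order $s^2$ is that of Frank and Lieb, and it detects $D(u)$. It vanishes for constant $u$ on any closed minimal submanifold of $\mathbb S^N$, so it cannot detect roundness. The term of order $s^4$ does, through the second-moment matrix of $\nu$.

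We choose $g$ so that every multiplier is an exact extremal on the unit sphere of $V$. The Taylor remainder is then $s^5$ times the quantity being estimated, and it can be absorbed for a fixed small $s$.

The case $p\equiv1$ of Theorem 4.2 is a purely geometric statement. It is a higher-dimensional counterpart, in transport distance, of [14, 15].

**Corollary 5.3.** *Let $M\subset\mathbb R^d$ be compact, with $\mathrm{vol}(M)=\omega$ and $\int_M|H|^2d\mathrm{vol}\le(1+\zeta)m^2\omega$. Then its normalized volume measure is within $C_m\sqrt\zeta$, in the distance $\overline W$, of the uniform law on a unit $m$-sphere.*

## 6 Conclusion

At fixed intrinsic dimension and entropy, the bias of $k$-NN determines both the shape and the density of the optimal representation. The optimum is the uniform sphere, and any law with nearly the same bias is close to it. This supports the target of SPHERE-JEPA without appeal to a second probe.

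The results concern smooth laws with $m\ge3$, and we have not tracked the dependence of $c_m$ on $m$. As in [2], the law is fixed before $n\to\infty$. This order is necessary: many concentric spheres of total volume $\omega$ fit in an arbitrarily small ball, where the bias at a fixed $n$ is negligible. Finally, Corollary 4.4 has no converse, since fine oscillations of the density increase $\mathcal B$ while barely changing SUSReg.

## A Proofs: $k$-Nearest Neighbors

In this appendix only, constants may depend on the law and the query point. Let $V_m$ be the volume of the unit ball of $\mathbb R^m$, and let $T$ be the $(k+1)$-th smallest of $n$ independent uniform variables on $[0,1]$. Set

$$
a_n=\frac{(\omega/V_m)^{2/m}}{2(m+2)}\,\mathbb E\,T^{2/m}.
$$

Since $T^{2/m}\ge T$, we have $a_n\ge c/n$. The next lemma is the expansion of [2], adapted to Euclidean neighborhoods and a random radius.

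**Lemma A.1.** *Let $x\in M$, and let $F$ be smooth and either bounded or linear. Then*

$$
\frac{\mathbb E\widehat F_n(x)-F(x)}{a_n}\longrightarrow
p(x)^{-2/m}\,\mathcal AF(x),\qquad
\mathcal AF=\operatorname{tr}(P\bar\nabla^2F)+(H+2\nabla\log p)\cdot\bar\nabla F .
$$

*Proof.* Near $x$, write $M$ as a graph $y=x+w+\frac12\mathrm{II}(w,w)+O(|w|^3)$ over $T_xM$. The volume element is $(1+O(|w|^2))\,dw$, and $|y-x|=|w|+O(|w|^3)$. Hence $B(x,r)\cap M$ corresponds to $\{|w|\le r\}$ up to a set of measure $O(r^{m+2})$, on which $F(y)-F(x)=O(r)$. The average of $ww^\top$ over $\{|w|\le r\}$ is $r^2P/(m+2)$, and $\operatorname{tr}\mathrm{II}=H$. Taylor expansion gives

$$
\mu(B(x,r))\sim\frac{V_m}{\omega}p(x)r^m,\qquad
\mathbb E\big[F(Z)-F(x)\mid Z\in B(x,r)\big]=\frac{r^2\mathcal AF(x)}{2(m+2)}+o(r^2).
$$

Let $R$ be the distance from $x$ to its $(k+1)$-th neighbor, and fix a small $r_1>0$. Given $R<r_1$ and the value of $R$, the $k$ nearest samples, in random order, are i.i.d. from $\mu$ conditioned on $B(x,R)$. By the probability integral transform, we may take $\mu(B(x,R))=T$ on this event.

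Because $k/n\to0$, the event $\{R\ge r_1\}$ has exponentially small probability. It therefore contributes $o(a_n)$ to both $\mathbb ET^{2/m}$ and the bias. For linear $F$, this uses Cauchy–Schwarz and $\mathbb ER^2\le n\,\mathbb E|Z-x|^2$. Insert $r=R$ in the expansions above, let $n\to\infty$, and then let $r_1\to0$. ∎

**Proof of Proposition 4.1.** Let $\phi$ be a feature map of $K$ with values in a separable Hilbert space, and let $b_n(x)=\mathbb E\widehat\phi_n(x)-\phi(x)$. The tasks in $\mathcal G_K$ are the maps $W\phi$, where $W$ is a linear contraction into some $\mathbb R^L$. Projecting onto more and more basis vectors shows that

$$
\mathcal R_n(\mu)=\int\|b_n\|^2\,d\mu .
$$

For linear tasks, take $\phi(x)=x$. Since $H$ is normal and $\nabla\log p$ is tangent, Lemma A.1 and Fatou's lemma give

$$
\liminf a_n^{-2}\mathcal R_n(\mu)\ge m^2\mathcal B(\mu).
$$

For a radial kernel, take $\phi(x)=(\xi\mapsto e^{i\xi\cdot x})\in L^2(\Lambda)$. We have

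$$
|\mathcal Ae^{i\xi\cdot x}|^2=\big(\xi\cdot(H+2\nabla\log p)\big)^2+|P\xi|^4 .
$$

Fatou's lemma and rotation invariance yield

$$
\liminf a_n^{-2}\mathcal R_n(\mu)\ \ge\ m^2\Lambda_2\mathcal B(\mu)+\Lambda_4\,\mathbb E_\mu p^{-4/m}\ \ge\ m^2\Lambda_2\mathcal B(\mu)+\Lambda_4 .
$$

The last step is Jensen's inequality with $\mathbb E_\mu\log p=0$.

For $\sigma_S$ we have $p\equiv1$ and $\mathcal B=1$, and both bounds are attained as limits. Indeed, by symmetry the expected displacement of the neighbors is radial, with length at most $\frac12\mathbb ER^2=O(a_n)$. The bias of $e^{i\xi\cdot x}$ is then $O(a_n(|\xi|+|\xi|^2))$ uniformly in $x$, so dominated convergence applies. Taking the ratio proves the proposition. ∎

## B Proofs: Stability of the Michael–Simon Inequality

### B.1 Conformal Preliminaries

Set $\beta=(m-2)/2$, so that $\beta q=m$. We use three known facts.

**Invariance** [6]. Let $\Phi$ be a Möbius map that is finite on $M$, with conformal factor $J$. Then $u\mapsto(J^{-\beta}u)\circ\Phi^{-1}$ maps $\mathcal S(M)$ onto $\mathcal S(\Phi(M))$ and preserves $\mathcal E$ and the $L^q$ norm. Indeed, the Gauss equation gives

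$$
m(m-1)\,\mathcal E(u)=\int\Big(\tfrac{4(m-1)}{m-2}|\nabla u|^2+\mathrm{Scal}\,u^2\Big)dv+\int|\mathrm{II}^\circ|^2u^2\,dv ,
$$

where $\mathrm{II}^\circ$ is the trace-free second fundamental form. Both integrals are invariant for compactly supported $u$, and the invariance of $\mathcal E$ passes to limits.

**Extremals.** On $\mathbb S^m$, the function $(1-b\cdot x)^{-\beta}$ with $|b|<1$ is a Möbius transform of a constant. It therefore gives equality in (3).

**Centering** [17, 19]. Let $\Pi(x)=(2x,|x|^2-1)/(|x|^2+1)$ be the inverse stereographic projection $\mathbb R^d\to\mathbb S^d$. For every atomless probability measure on $\mathbb R^d$, there are $x_*\in\mathbb R^d$ and $\ell>0$ such that its image under $x\mapsto\Pi((x-x_*)/\ell)$ has mean zero.

### B.2 First-Order Estimates

Assume the hypotheses of Theorem 5.2. The conclusion is immediate for $\delta>1$, since $D+\int u^2dv=1+\delta$ and $W_1\le2$. So let $\delta\le1$, and set

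$$
d\lambda=u^2dv,\qquad
d\mathfrak d=\big(\alpha|\nabla u|^2+m^{-2}|h|^2u^2\big)dv,\qquad
\eta^2=\delta+D .
$$

The measure $\mathfrak d$ has mass $D\le2$, and $\lambda$ has mass $1+\delta-D\le2$. Since $\mathcal E$ dominates the squared $L^2$ norm, $\mathcal S(M)$ is stable under multiplication by Lipschitz functions on $\mathbb S^N$. For $G\in C^2(\mathbb R^{N+1})$, define

$$
\mathcal LG=\operatorname{tr}(P\bar\nabla^2G)-m\,x\cdot\bar\nabla G .
$$

**Lemma B.1.** *For every such $G$,*

$$
\Big|\int\mathcal LG\,d\lambda\Big|\lesssim\sqrt D\,\|\bar\nabla G\|_{L^2(\lambda)} .
\tag{4}
$$

*If $\varphi$ is bounded and locally Lipschitz, and $u\varphi\in\mathcal S(M)$, then*

$$
\Big|\int\varphi\,d\nu-\int\varphi\,d\lambda\Big|\lesssim\eta\,[\varphi]+\eta^2\|\varphi\|_\infty,
\qquad [\varphi]^2=\int(\varphi^2+|\nabla\varphi|^2)\,d\lambda .
\tag{5}
$$

*Proof.* We have $\Delta_MG=\mathcal LG+h\cdot\bar\nabla G$. Integration by parts gives

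$$
\int\mathcal LG\,d\lambda=-\int u\,(2\nabla u+uh)\cdot\bar\nabla G\,dv ,
$$

first for compactly supported $u$ and then by approximation. Cauchy–Schwarz proves (4).

For every real $t$, inequality (3) and Jensen's inequality give

$$
\mathcal E(u+tu\varphi)\ge\|1+t\varphi\|_{L^q(\nu)}^2\ge1+2t\int\varphi\,d\nu .
$$

Write $\mathcal E(\cdot,\cdot)$ for the bilinear form of $\mathcal E$. Taking the discriminant in $t$, we obtain

$$
\Big|\mathcal E(u,u\varphi)-\int\varphi\,d\nu\Big|^2\le\delta\,\mathcal E(u\varphi)\lesssim\delta\big([\varphi]^2+D\|\varphi\|_\infty^2\big).
$$

On the other hand,

$$
\Big|\mathcal E(u,u\varphi)-\int\varphi\,d\lambda\Big|
=\Big|\int\varphi\,d\mathfrak d+\alpha\int u\nabla u\cdot\nabla\varphi\,dv\Big|
\lesssim D\|\varphi\|_\infty+\sqrt D\,[\varphi].
$$

Together these prove (5). ∎

Let $\Sigma=\int xx^\top d\nu$. Its eigenvalues $\rho_1\ge\rho_2\ge\cdots\ge0$ sum to one. Let $V$ be spanned by its first $m+1$ eigenvectors, and write $\sigma=\sigma_V$. Set

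$$
\tau=\int|Qx|^2d\nu,\qquad
\varepsilon=\delta+D+\tau\le4,\qquad
\kappa(x)=|Qx|^2+\operatorname{tr}(QP_x)\le m+1 .
$$

**Lemma B.2.** *We have $\int\kappa\,d\lambda\lesssim\varepsilon$ and $W_1(\nu,\sigma)\lesssim\sqrt\varepsilon$.*

*Proof.* Let $\tau'=\int|Qx|^2d\lambda$. For $\varphi=|Qx|^2$ we have $[\varphi]^2\le5\tau'$, so (5) gives $\tau'\le\tau+C\eta\sqrt{\tau'}+C\eta^2$. Hence $\tau'\lesssim\varepsilon$. For $G=|Qx|^2/2$ we have $\mathcal LG=\operatorname{tr}(QP)-m|Qx|^2$, and (4) gives

$$
\int\operatorname{tr}(QP)\,d\lambda\le m\tau'+C\sqrt{D\tau'}\lesssim\varepsilon .
$$

This proves the first claim.

Now let $\varphi$ be 1-Lipschitz with $\int\varphi\,d\sigma=0$, so that $|\varphi|\le2$ on $\mathbb S^N$. Solve $\Delta G_0=\varphi$ on the unit sphere of $V$, with $G_0$ of mean zero. Schauder estimates on $\mathbb S^m$ give $\|G_0\|_{C^2}\le C$. Put $y=x-Qx$ and

$$
G(x)=\chi(|y|)\,G_0(y/|y|),
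$$

where $\chi$ is smooth, vanishes on $[0,\frac14]$ and equals $1$ on $[\frac12,\infty)$. This function depends on $m+1$ coordinates, and its first two derivatives are bounded by $C$.

Consider $x\in M$ with $|Qx|\le\frac12$, and let $P^0$ be the projection onto $V\cap y^\perp$. By homogeneity,

$$
x\cdot\bar\nabla G=0,\qquad\operatorname{tr}(P^0\bar\nabla^2G)=|y|^{-2}\varphi(y/|y|)=\varphi(x)+O(|Qx|).
$$

Since $Px=0$, we have $Py=-PQx$, and so

$$
\|P-P^0\|_F^2=2\operatorname{tr}\big(P(I-P^0)\big)=2\operatorname{tr}(PQ)+2|Py|^2/|y|^2\lesssim\kappa .
$$

Thus $|\mathcal LG-\varphi|\lesssim\sqrt\kappa$. The same bound holds where $|Qx|>\frac12$, because $\mathcal LG$ and $\varphi$ are bounded. By (4) and the first claim, $|\int\varphi\,d\lambda|\lesssim\sqrt\varepsilon$. By (5), the same is true of $\int\varphi\,d\nu$. Kantorovich duality gives the second claim. ∎

**Lemma B.3.** *We have $\frac1{m+1}-\operatorname{tr}\Sigma^2\ge c\,\tau-C\eta^2$.*

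*Proof.* For a unit vector $e$ and $G=(e\cdot x)^2/2$,

$$
\mathcal LG=|Pe|^2-m(e\cdot x)^2\le1-(m+1)(e\cdot x)^2 .
$$

By (4) and (5), the right side has $\nu$-integral at least $-C\eta$. Hence $\rho_1\le\frac1{m+1}+C\eta$.

For $i\le m+1$, let $y_i=\frac1{m+1}-\rho_i$. These numbers sum to $\tau$ and lie in $[-C\eta,\frac1{m+1}]$. Raise the negative ones to zero, and lower the positive ones by the same total amount. This produces a vector within $C\eta$ of $y$, with entries in $[0,\frac1{m+1}]$ and sum $\tau$. Therefore

$$
|y|\le\sqrt{\tau/(m+1)}+C\eta .
$$

The remaining eigenvalues sum to $\tau$, and each is at most $\frac1{m+2}$. It follows that

$$
\frac1{m+1}-\operatorname{tr}\Sigma^2
\ \ge\ \frac{2\tau}{m+1}-|y|^2-\frac\tau{m+2}
\ \ge\ \frac{\tau}{(m+1)(m+2)}-C\eta\sqrt\tau-C\eta^2 .
$$

Young's inequality completes the proof. ∎

### B.3 Random Extremals

Let $g=g_0+g_1$, with independent summands defined as follows. The vector $g_1$ is standard Gaussian in $V^\perp$. The vector $g_0$ is zero with probability $\frac2{m+3}$, and is otherwise uniform on the sphere of radius $\sqrt{m+3}$ in $V$.

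Then $g_0$ is bounded and rotation invariant in $V$, with $\mathbb E|g_0|^2=m+1$ and $\mathbb E|g_0|^4=(m+1)(m+3)$. Hence *all moments of $g$ of order at most four are those of a standard Gaussian in $\mathbb R^{N+1}$*. Also $\|g\cdot x\|_{L^j}\le C_{m,j}|x|$ for every $j$.

Call a function on $\mathbb R$ or $\mathbb R^2$ *tame* if it and its first two derivatives are bounded by $C(1+|\cdot|)^C$.

**Lemma B.4.** *Let $r$ be tame, and let $w$ be a function of $|g_0|$ with $|w|\le C$. For orthonormal pairs $x,x'\in\mathbb R^{N+1}$ and $e_1,e_2\in V$,*

$$
\mathbb E\big[w\,r(g\cdot x,g\cdot x')\big]=\mathbb E\big[w\,r(g\cdot e_1,g\cdot e_2)\big]+O\big(|Qx|^2+|Qx'|^2\big).
\tag{6}
$$

*If $r$ depends on one variable, then $\Gamma_r=\int r(g\cdot x)\,d(\nu-\sigma)(x)$ satisfies*

$$
|\mathbb E[w\,\Gamma_r]|\lesssim\varepsilon,\qquad\|\Gamma_r\|_{L^3}\lesssim\sqrt\varepsilon .
\tag{7}
$$

*Proof.* Put $z^2=|Qx|^2+|Qx'|^2$. The pair $(g_1\cdot x,g_1\cdot x')$ is centered, independent of $g_0$, and has $L^j$ norms $O(z)$. By Taylor's formula, replacing $g$ with $g_0$ changes the left side of (6) by $O(z^2)$.

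The projections of $x,x'$ onto $V$ have Gram matrix $I+O(z^2)$. By the singular value decomposition, they lie within $O(z^2)$ of an orthonormal pair in $V$. Since $g_0$ is bounded and rotation invariant, (6) follows.

For the first bound in (7), apply (6) with $x'\in V\cap x^\perp$ and integrate against $\nu$. The error is $O(\tau)$. For the second, Hölder's inequality gives $\|r(g\cdot x)-r(g\cdot y)\|_{L^3}\lesssim|x-y|$ for unit vectors $x,y$. Integrate over an optimal coupling of $\nu$ and $\sigma$, and use Minkowski's inequality and Lemma B.2. ∎

**Proof of Theorem 5.2.** By Lemma B.2, it suffices to prove $D+\tau\lesssim\delta$.

Fix a smooth positive function $\Psi$ that equals $(1-t)^{-\beta}$ on $[-\frac12,\frac12]$ and is constant outside a compact interval. For $0<s\le\frac1{2\sqrt{m+3}}$, define

$$
\psi(x)=\Psi(s\,g\cdot x),\qquad A=\int\psi^qd\nu,\qquad A_0=\int\psi^qd\sigma,\qquad\theta=\frac2q\in(0,1).
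$$

Inequality (3) gives $\mathcal E(u\psi)\ge A^\theta$. On the unit sphere of $V$ we have $\psi=(1-s\,g_0\cdot x)^{-\beta}$, which is an extremal for every value of $g$. Hence

$$
\mathbb EA_0^\theta=E_0+E_1,\qquad
E_0=\mathbb E\int\psi^2d\sigma,\qquad E_1=\alpha\,\mathbb E\int|\nabla\psi|^2d\sigma ,
\tag{8}
$$

where the gradient is taken along that sphere. We have $E_0,E_1\le C$. Also $E_1\ge cs^2$, because $\Psi'\ge c$ on $[-\frac12,\frac12]$.

*Step 1: the energy.* Expanding the gradient gives

$$
\mathcal E(u\psi)=\int\psi^2\,d(\lambda+\mathfrak d)+\alpha\int|\nabla\psi|^2d\lambda+\alpha\int u\,\nabla u\cdot\nabla(\psi^2)\,dv .
$$

Let $x'$ be a unit tangent vector at $x$, and put $t=g\cdot x$ and $t'=g\cdot x'$. Then

$$
\psi^2=\Psi(st)^2,\qquad
(\partial_{x'}\psi)^2=(st')^2\Psi'(st)^2,\qquad
\partial_{x'}(\psi^2)=st'\,(\Psi^2)'(st).
$$

By Taylor's formula with integral remainder, each of these is a polynomial of degree at most four in $(st,st')$ plus $s^5r_s(t,t')$, where $r_s$ is tame uniformly in $s$.

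The expectation of the polynomial is the same for all orthonormal pairs $(x,x')$, since it involves only Gaussian moments. We apply (6) to the remainder, noting that $|Qx|^2+|Qx'|^2\le\kappa(x)$. For a pair in $V$, the third expression has mean zero by reflection symmetry. Therefore

$$
\mathbb E\psi^2=E_0+O(s^5\kappa),\qquad
\alpha\,\mathbb E|\nabla\psi|^2=E_1+O(s^5\kappa),\qquad
|\mathbb E\nabla(\psi^2)|=O(s^5\kappa).
$$

Since $\kappa$ is bounded, Lemma B.2 and Cauchy–Schwarz give

$$
\int\kappa\,d(\lambda+\mathfrak d)+\int\kappa\,|u||\nabla u|\,dv\lesssim\varepsilon .
$$

Thus $\mathbb E\,\mathcal E(u\psi)=(1+\delta)E_0+(1+\delta-D)E_1+O(s^5\varepsilon)$. By (8),

$$
\mathbb E\,\mathcal E(u\psi)\le\mathbb EA_0^\theta+C\delta-c\,s^2D+Cs^5\varepsilon .
\tag{9}
$$

*Step 2: the norm.* Set

$$
m_2=\frac{m(m+1)}2,\qquad\Sigma_0=\frac{I-Q}{m+1},\qquad
X=g^\top(\Sigma-\Sigma_0)g,\qquad X_0=g^\top\Sigma_0g=\frac{|g_0|^2}{m+1}.
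$$

Since $\operatorname{tr}(\Sigma-\Sigma_0)=0$, the Gaussian fourth-moment formula gives

$$
\mathbb EX^2=2\|\Sigma-\Sigma_0\|_F^2,\qquad
\mathbb E[X_0X]=2\operatorname{tr}\big(\Sigma_0(\Sigma-\Sigma_0)\big).
\tag{10}
$$

Let $Y=A-A_0$. Near zero, $\Psi(t)^q=(1-t)^{-m}=1+mt+m_2t^2+\cdots$. Both $\nu$ and $\sigma$ are centered probability measures, so

$$
Y=m_2s^2X+s^3\Gamma_{r_s}
$$

with $r_s$ tame uniformly in $s$. Moreover, $X=\Gamma_r$ for $r(t)=t^2$. Hence (7) gives

$$
\|Y\|_{L^3}\lesssim s^2\sqrt\varepsilon,\qquad
\mathbb EY^2=m_2^2s^4\,\mathbb EX^2+O(s^5\varepsilon),
$$

and, for any $w$ as in Lemma B.4,

$$
\mathbb E[X_0Y]=m_2s^2\,\mathbb E[X_0X]+O(s^3\varepsilon),\qquad\mathbb E[wY]=O(s^2\varepsilon).
$$

For $j\le4$, the moment $\mathbb E(g\cdot x)^j$ does not depend on the unit vector $x$. Expanding $\Psi^q$ to degree four and using (7) therefore also gives $\mathbb EY=O(s^5\varepsilon)$.

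The variable $A_0$ depends only on $|g_0|$, and odd powers of $g\cdot x$ integrate to zero against $\sigma$. Thus

$$
A_0^{\theta-1}=1-(1-\theta)m_2s^2X_0+s^4w,\qquad A_0^{\theta-2}=1+O(s^2),
$$

where $w$ is a function of $|g_0|$ bounded by $C$. Both $A$ and $A_0$ lie in $[c,C]$, so

$$
A^\theta=A_0^\theta+\theta A_0^{\theta-1}Y-\tfrac12\theta(1-\theta)A_0^{\theta-2}Y^2+O(|Y|^3).
$$

Taking expectations and inserting the estimates above, we get

$$
\mathbb EA^\theta=\mathbb EA_0^\theta-\theta(1-\theta)m_2^2s^4\Big(\mathbb E[X_0X]+\tfrac12\mathbb EX^2\Big)+O(s^5\varepsilon).
$$

By (10), the last bracket equals $\operatorname{tr}\Sigma^2-\operatorname{tr}\Sigma_0^2=\operatorname{tr}\Sigma^2-\frac1{m+1}$. Lemma B.3 now gives

$$
\mathbb EA^\theta\ge\mathbb EA_0^\theta+c\,s^4\tau-Cs^4\eta^2-Cs^5\varepsilon .
\tag{11}
$$

*Step 3: absorption.* Combine (9) and (11) with $\mathcal E(u\psi)\ge A^\theta$. Since $\eta^2=\delta+D$ and $\varepsilon=\delta+D+\tau$,

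$$
c\,s^2D+c\,s^4\tau\ \le\ C\delta+Cs^4D+Cs^5\tau .
$$

Choose $s$ small, depending only on $m$. The last two terms are absorbed by the left side, and $D+\tau\lesssim\delta$. ∎

## C Proofs: Optimal Representation Geometry

Let $\mu$ be normalized. We may assume that $\mathcal B(\mu)<\infty$. Set

$$
U=p^{\frac{m-4}{2m}},\qquad
\mathcal I=\frac1{m^2}\,\mathbb E_\mu\big[p^{-4/m}|\nabla\log p|^2\big],\qquad
\gamma_m=\frac{(m-4)^2}{m(m-2)}<1 .
$$

Then $U^2dv=p^{-4/m}d\mu$ and $U^qdv=p^{-2/(m-2)}d\mu$. The gradient term of $\mathcal E(U)$ equals $\gamma_m\mathcal I$, so

$$
\mathcal B(\mu)=\mathcal E(U)+(4-\gamma_m)\,\mathcal I .
\tag{12}
$$

**Lemma C.1.** *Every locally Lipschitz $f\in L^2(v)$ with $\mathcal E(f)<\infty$ belongs to $\mathcal S(M)$. Moreover, $U\in\mathcal S(M)$ and $\mathcal E(U)\ge\|U\|_q^2\ge1$.*

*Proof.* Let $f_R=\chi(|x|/R)f$, where $\chi$ is a smooth compactly supported cutoff equal to $1$ near $0$. Since $M$ is properly embedded, $f_R$ has compact support. Since $f\in L^2$, we have $\mathcal E(f-f_R)\to0$. By (3) and Fatou's lemma, $f\in L^q$, and then $f_R\to f$ in $L^q$.

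The functions $U_j=\min(U,j\sqrt p)$ lie in $L^2(v)$ and satisfy $|\nabla U_j|\le\frac12U|\nabla\log p|$. They therefore belong to $\mathcal S(M)$, and $\mathcal E(U-U_j)\to0$ by dominated convergence. By (3) and monotone convergence, $U\in L^q$ and $U_j\to U$ in $L^q$. So $U\in\mathcal S(M)$. Finally, $\|U\|_q^q=\mathbb E_\mu p^{-2/(m-2)}\ge1$ by Jensen's inequality. ∎

**Proof of Theorem 4.2.** Write $\mathcal B(\mu)=1+\zeta$. By (12) and Lemma C.1,

$$
\zeta\ge0,\qquad\mathcal I\le\zeta/3,\qquad1\le\|U\|_q^2\le\mathcal E(U)\le1+\zeta .
\tag{13}
$$

Since $\overline W\le1$, we may assume that $\zeta$ is smaller than a constant depending on $m$. The argument below includes the case $\zeta=0$.

*Step 1: the density is nearly constant.* Let $y=-\frac2{m-2}\log p$. Then $\mathbb E_\mu y=0$, and

$$
\mathbb E_\mu(e^y-1-y)=\|U\|_q^q-1\lesssim\zeta .
$$

Since $e^y-1-y\ge c\min(y^2,|y|)$, it follows that $\mathbb E_\mu|y|+\mathbb E_\mu|e^y-1|\lesssim\sqrt\zeta$. With $d\nu=U^qdv/\|U\|_q^q$, we obtain

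$$
\mathbb E_\mu|\log p|+\|\mu-\nu\|_{\mathrm{TV}}\lesssim\sqrt\zeta .
\tag{14}
$$

*Step 2: passage to the sphere.* Choose $\Phi(x)=\Pi((x-x_*)/\ell)$ so that the image of $\nu$ is centered. We identify $M$ with $\tilde M=\Phi(M)\subset\mathbb S^d$, and write $\tilde\nabla$ for the gradient on $\tilde M$. Let $e$ be the last coordinate vector of $\mathbb R^{d+1}$, and let $t=e\cdot\Phi$. The conformal factor of $\Phi$ is $J=(1-t)/\ell$.

By (13), the function $u=J^{-\beta}U/\|U\|_q$ satisfies the hypotheses of Theorem 5.2 on $\tilde M$, with measure $\nu$ and $\delta\le\zeta$. Hence, in the notation of Appendix B,

$$
\eta^2=\delta+D\lesssim\zeta,\qquad W_1(\Phi_\#\nu,\sigma_V)\lesssim\sqrt\zeta .
$$

The volume element is multiplied by $J^m$, and the length of a gradient by $J^{-1}$. Therefore

$$
d\lambda=\|U\|_q^{-2}J^2p^{-4/m}\,d\mu,\qquad
\int|\tilde\nabla\log p|^2d\lambda\le m^2\mathcal I\lesssim\zeta .
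\tag{15}
$$

*Step 3: the subspace $V$ is nearly orthogonal to $e$.* We have

$$
\log u=-\beta\log(1-t)+\tfrac{m-4}{2m}\log p+\text{const},\qquad
\alpha\int|\tilde\nabla\log u|^2d\lambda\le D .
$$

With (15) and $0<1-t\le2$, this gives $\int|\tilde\nabla t|^2d\lambda\lesssim\zeta$. Apply (4) to $G(x)=(e\cdot x)^2/2$, for which $\mathcal LG=|\tilde\nabla t|^2-mt^2$. We get

$$
m\int t^2d\lambda\le C\zeta+C\sqrt\zeta\,\Big(\int t^2d\lambda\Big)^{1/2},
$$

so $\int t^2d\lambda\lesssim\zeta$. By (5) with $\varphi=|t|$, and then (14),

$$
\int|t|\,d\nu+\int|t|\,d\mu\lesssim\sqrt\zeta .
\tag{16}
$$

It follows that $\int|e\cdot x|\,d\sigma_V\lesssim\sqrt\zeta$. This integral is a positive constant times $|e-Qe|$. The plane rotation taking $Qe/|Qe|$ to $e$ is thus within $C\sqrt\zeta$ of the identity. It maps $V$ to a subspace $V'\subset e^\perp=\mathbb R^d$, and

$$
W_1(\Phi_\#\nu,\sigma_{V'})\lesssim\sqrt\zeta .
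\tag{17}
$$

*Step 4: the scale $\ell$ is nearly one.* Let $\varphi=\min(1,p^{4/m})$. The function $U\varphi$ is at most $\sqrt p$ and has finite energy, so it belongs to $\mathcal S(M)$ by Lemma C.1. Hence $u\varphi\in\mathcal S(\tilde M)$. By (15), $[\varphi]\le C$, and (5) gives

$$
\int\varphi\,d\lambda=\int\varphi\,d\nu+O(\sqrt\zeta)=1+O(\sqrt\zeta),
$$

where the last equality uses (14). On the other hand, by (14)–(16),

$$
\int\varphi\,d\lambda=\ell^{-2}\|U\|_q^{-2}\,\mathbb E_\mu\big[(1-t)^2\min(1,p^{-4/m})\big]=\ell^{-2}\big(1+O(\sqrt\zeta)\big).
$$

Thus $\ell=1+O(\sqrt\zeta)$.

*Step 5: return to $\mathbb R^d$.* For $x\in\mathbb R^d$ and a unit vector $z\in\mathbb R^d$, we have $\Pi(z)=z$ and

$$
|\Pi(x)-z|=\frac{\sqrt2\,|x-z|}{\sqrt{1+|x|^2}}\ge c\min(1,|x-z|).
$$

By (17), the image of $\nu$ under $x\mapsto(x-x_*)/\ell$ is within $C\sqrt\zeta$ of $\sigma_{V'}$ in the distance $\overline W$. Let $S$ be the unit sphere of $x_*+V'$ centered at $x_*$. Step 4 gives $\overline W(\nu,\sigma_S)\lesssim\sqrt\zeta$, and (14) then gives $\overline W(\mu,\sigma_S)\lesssim\sqrt\zeta$. This proves (2). The statement about $\mathcal R_n$ follows from Proposition 4.1.

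*Step 6: the exponent is optimal.* Take $d=m+1$ and the density $1+s\,x_1x_2$ on $\mathbb S^m$, for small $s>0$. A dilation by $1+O(s^2)$ gives a normalized law $\mu_s$ with $\mathcal B(\mu_s)=1+O(s^2)$.

Let $S$ be the unit sphere centered at $a$, and let $w=\overline W(\mu_s,\sigma_S)$. If $|a|>4$, then $w=1$. Otherwise both laws are supported in a fixed ball, so $W_1(\mu_s,\sigma_S)\lesssim w$. Comparing means gives $|a|\lesssim w$. Comparing the expectations of $x_1x_2$ then gives $s\lesssim|a|^2+w\lesssim w$. So $\mu_s$ is at distance at least $cs$ from every uniform unit sphere, and (2) fails for any exponent below $2$. ∎

**Proof of Corollary 4.3.** If $H\equiv0$ and $\mathcal B<\infty$, then $\mathcal B=4\mathcal I$ and $\gamma_m\mathcal I=\mathcal E(U)\ge1$. This gives $\mathcal B\ge4/\gamma_m$, and is impossible for $m=4$.

The normalized Gaussian is $\mathcal N(0,r^2I_m)$ with $2\pi er^2=\omega^{2/m}$. Its density with respect to $v$ is $p=\exp(\frac m2-\frac{|x|^2}{2r^2})$. For $m>4$, Gaussian integration gives

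$$
\mathcal B=\frac{4}{m\,r^2}\,e^{-2}\Big(1-\frac4m\Big)^{-m/2-1}.
$$

By Stirling's formula $mr^2\to1$, so $\mathcal B\to4$. ∎

**Proof of Corollary 4.4.** Translate so that the sphere $S$ of Theorem 4.2 is centered at the origin. For $x\ne0$ and $|y|=1$, we have $\big|x/|x|-y\big|\le2\min(1,|x-y|)$. An optimal coupling therefore gives

$$
\big|\mathbb Ee^{it\,a^\top\tilde Z}-\mathbb Ee^{it\,a^\top Y}\big|\le2|t|\,\overline W(\mu,\sigma_S).
$$

Square this inequality, integrate against $w$, and apply (2). ∎
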